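\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{On three counterexamples for the value function in conic linear programming: short direct proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [C. Z\u{a}linescu, arXiv:2205.09561, 2022] it is proved that a proper value function of a conic linear program may fail to be lower semicontinuous in finite dimensions, that in Hilbert spaces this may happen at every point of the domain, and that the finite values in Kretschmer's gap example are unbounded near every point of the domain. We prove each result in a few lines, starting from the definition of the value function. For Kretschmer's example we overwrite the right-hand side by a constant near the endpoint of the interval and solve the new problem exactly. This gives more: every sufficiently large real number is a value in every neighborhood of the given point.
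\end{abstract}

\section{Introduction}

Let $X$, $Y$ be real normed spaces, $P\subset X$ and $Q\subset Y$ closed convex cones, $A:X\to Y$ a continuous linear operator and $c^{\ast}\in X^{\ast}$. Each $b\in Y$ determines the pair of problems

\medskip (P$_b$) \ minimize \ $\langle x,c^{\ast}\rangle$ \ s.t. \ $x\in P$, \ $Ax-b\in Q$,

\medskip (D$_b$) \ maximize \ $\langle b,y^{\ast}\rangle$ \ s.t. \ $y^{\ast}\in Q^{+}$, \ $c^{\ast}-A^{\ast}y^{\ast}\in P^{+}$.

\medskip\noindent We are interested in the value $v(b)$ of (P$_b$) as a function of $b$.

\smallskip Gretsky, Ostroy and Zame claimed in \cite[Lem.\ 1]{GOZ} that $v$ is lower semicontinuous as soon as it is proper. Z\u{a}linescu \cite{Z} refuted this claim. His three main results are the following.

\smallskip (a) There is a finite-dimensional problem for which $v$ is proper but not lower semicontinuous \cite[Examp.\ 4]{Z}.

\smallskip (b) There is a problem in separable Hilbert spaces for which $v$ is proper but is neither lower semicontinuous nor subdifferentiable at any point of its domain. Each (P$_b$) has at most one feasible solution, and (D$_b$) has none \cite[Examp.\ 5]{Z}.

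\smallskip (c) In Kretschmer's example \cite{K}, with any cost parameter $\alpha>0$, the restriction of $v$ to its domain is unbounded on every neighborhood of every point of the domain \cite[Prop.\ 7]{Z}.

\smallskip The proof of (a) in \cite{Z} is already elementary, and here we only gain a smaller space $Y$ and a shorter verification. The real simplifications concern (b) and (c), for which we know no earlier proofs besides those of \cite{Z}. There, (b) is obtained by computing $v^{\ast}$ and applying the biconjugate theorem, while (c) uses a level set of the right-hand side, a partition of it into infinitely many sets of prescribed measures, and a series of step functions. We obtain (b) from a diagonal operator and one explicit sequence, and (c) by changing the right-hand side on one interval. No result of the cited papers is used in our proofs.

\smallskip Section 2 isolates the observation behind (b). We prove (a) and (b) in Section 3, and (c) in Section 4, which can be read independently. In Section 5 we treat the particular data chosen in \cite{Z} and compare the arguments.

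\smallskip Our notation is as follows. We write $K^{+}$ for the set of continuous linear functionals which are nonnegative on the cone $K$, and $F(b)$ for the feasible set of (P$_b$). Thus
\[
v(b)=\inf\{\langle x,c^{\ast}\rangle\mid x\in F(b)\},\qquad
\dom v=\{b\in Y\mid F(b)\neq\emptyset\},
\]
with $\inf\emptyset:=\infty$. Since $0\in\dom v$, the function $v$ is \emph{proper} exactly when it omits the value $-\infty$. If $v(b)\in\mathbb{R}$, then $\partial v(b)$ consists of the $y^{\ast}\in Y^{\ast}$ satisfying $\langle h,y^{\ast}\rangle\leq v(b+h)-v(b)$ for all $h\in Y$; otherwise $\partial v(b):=\emptyset$. Finally, l.s.c.\ stands for lower semicontinuous, $B(y,\rho)$ is the open ball of center $y$ and radius $\rho$, $\chi_{E}$ is the characteristic function of $E$, and a Hilbert space is regarded as its own dual.

\section{A property of value functions}

The next lemma is folklore. Its last assertion is the easy half of the asymptotic Farkas lemma, familiar from Duffin's theory of infinite programs \cite{D}.

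\begin{lemma}
\label{lem} Assume that a sequence $(w_{n})\subset P$ satisfies
\begin{equation}
Aw_{n}\to0\quad\text{and}\quad\langle w_{n},c^{\ast}\rangle\to-\infty. \label{w}
\end{equation}
Then $v(b+Aw_{n})\to-\infty$ for every $b\in\dom v$, and so neither $v$ nor $v|_{\dom v}$ is l.s.c.\ at any point where $v$ is finite. Moreover, for every $b\in Y$ one has $\partial v(b)=\emptyset$ and \emph{(D$_b$)} is infeasible.
\end{lemma}

Proof. If $x\in F(b)$, then $x+w_{n}\in F(b+Aw_{n})$, whence
\[
v(b+Aw_{n})\leq\langle x,c^{\ast}\rangle+\langle w_{n},c^{\ast}\rangle\to-\infty.
\]
An element $y^{\ast}\in\partial v(b)$ would satisfy $\langle Aw_{n},y^{\ast}\rangle\leq v(b+Aw_{n})-v(b)$, and a feasible solution $y^{\ast}$ of (D$_b$) would satisfy $\langle Aw_{n},y^{\ast}\rangle\leq\langle w_{n},c^{\ast}\rangle$. Both are impossible because $\langle Aw_{n},y^{\ast}\rangle\to0$. \hfill$\square$

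\section{Two counterexamples}

We begin with (a). Like \cite[Examp.\ 4]{Z} and the standard duality gaps of semidefinite programming (see, e.g., \cite{DW}), the example exploits a constraint tangent to a quadratic cone.

\begin{example}
\label{exa} Let $X:=\mathbb{R}^{3}$, $Y:=\mathbb{R}^{2}$, $Ax:=(-x_{1},x_{2})$, $\langle x,c^{\ast}\rangle:=x_{2}$, and
\[
P:=\{x\in\mathbb{R}^{3}\mid x_{1},x_{3}\geq0,\ x_{2}^{2}\leq x_{1}x_{3}\},\qquad Q:=\mathbb{R}_{+}^{2}.
\]
Then $v$ is proper, and neither $v$ nor $v|_{\dom v}$ is l.s.c.\ at $(0,-1)\in\dom v$.
\end{example}

Proof. The constraint $x_{2}\geq b_{2}$ gives $v(b)\geq b_{2}$, so $v$ is proper. One has $F(0,-1)=\{(0,0,t)\mid t\geq0\}$, whence $v(0,-1)=0$. But $(1/n,-1,n)\in F(-1/n,-1)$, whence $v(-1/n,-1)=-1$ for all $n\geq1$. \hfill$\square$

\medskip The dimension of $Y$ cannot be lowered. Indeed, if $Y=\mathbb{R}$ and $v$ is proper, positive homogeneity shows that $v(0)=0$ and that $v$ is linear or identically $\infty$ on each of the two open half-lines; hence $v$ is l.s.c.

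\smallskip We turn to (b).

\begin{example}
\label{exb} Let $X:=Y:=\ell_{2}$, $P:=(\ell_{2})_{+}$, $Q:=\{0\}$, and
\[
Ax:=(x_{k}/k)_{k\geq1},\qquad c^{\ast}:=(-1/k)_{k\geq1}.
\]
Then $F(b)$ is a singleton for each $b\in\dom v$, and $v$ is proper and sublinear. Neither $v$ nor $v|_{\dom v}$ is l.s.c.\ at any point of $\dom v$. For every $b\in Y$ one has $\partial v(b)=\emptyset$ and \emph{(D$_b$)} is infeasible.
\end{example}

Proof. As $A$ is injective, $F(Ax)=\{x\}$ and $v(Ax)=\langle x,c^{\ast}\rangle$ for $x\in P$, while $v=\infty$ outside the convex cone $A(P)$. So $v$ is proper and sublinear. Lemma \ref{lem} gives the rest, because $w_{n}:=n^{-2/3}(1,2,\ldots,n,0,0,\ldots)\in P$ satisfies $\Vert Aw_{n}\Vert=n^{-1/6}$ and $\langle w_{n},c^{\ast}\rangle=-n^{1/3}$. \hfill$\square$

\section{On the value function in Kretschmer's example}

Let $Y:=L^{2}[0,1]$ and $X:=Y\times\mathbb{R}$, ordered by their usual positive cones, and fix $\alpha>0$. For $y\in Y$, the problem is

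\medskip (P$_y$) \ minimize \ $\int_{0}^{1}tx(t)\,dt+\alpha r$ \ s.t. \ $x\geq0$, \ $r\geq0$, \ $\int_{t}^{1}x(s)\,ds+r\geq y(t)$ a.e.

\medskip\noindent Kretschmer's original problem \cite[Examp.\ 5.1]{K} corresponds to $\alpha=2$ and $y=1$. The cost is nonnegative on feasible pairs, so $v\geq0$. Furthermore,
\begin{equation}
y\in\dom v\iff y\leq\lambda\ \text{a.e.\ for some real }\lambda\geq0. \label{dom}
\end{equation}
Indeed, $(x,r)\in F(y)$ implies $y\leq\int_{0}^{1}x(s)\,ds+r$ a.e., while $y\leq\lambda$ a.e.\ with $\lambda\geq0$ implies $(0,\lambda)\in F(y)$.

The following statement contains (c).

\begin{proposition}
\label{prop} Let $y\in\dom v$ and $\rho>0$. For every real $\lambda\geq0$ such that $y\leq\lambda$ a.e., there exists $b\in B(y,\rho)$ with $b\leq\lambda$ a.e.\ and $v(b)=\alpha\lambda$. Consequently, $v$ takes every sufficiently large real value on $B(y,\rho)\cap\dom v$. In particular, $v$ is unbounded on this set, and $v|_{\dom v}$ is nowhere continuous.
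\end{proposition}

Proof. Since $\lambda-y\in L^{2}[0,1]$, there is $\tau\in{}]0,1[$ with $\int_{\tau}^{1}(\lambda-y(t))^{2}\,dt<\rho^{2}$. Put
\[
b:=y\ \text{ on }[0,\tau],\qquad b:=\lambda\ \text{ on }]\tau,1].
\]
Then $b\in B(y,\rho)$ and $b\leq\lambda$ a.e. Hence $(0,\lambda)\in F(b)$, and this pair has cost $\alpha\lambda$.

On the other hand, any $(x,r)\in F(b)$ satisfies $\int_{t}^{1}x(s)\,ds+r\geq\lambda$ for a.e.\ $t\in{}]\tau,1[$. Letting $t\to1$ through such points gives $r\geq\lambda$, so the cost of $(x,r)$ is at least $\alpha\lambda$. Thus $v(b)=\alpha\lambda$. By (\ref{dom}), this applies to all sufficiently large $\lambda$. \hfill$\square$

\medskip The proof of \cite[Prop.\ 7]{Z} also shows that $\dom v$ has empty interior. To see this here, overwrite $y$ on $]\tau,1[$ by the square integrable function $(1-t)^{-1/4}$. The result lies outside $\dom v$ by (\ref{dom}), and it tends to $y$ as $\tau\to1$.

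Knowing $v(b)$ exactly has a further consequence, which is not needed for (c).

\begin{corollary}
Let $\alpha>1$ and $M>0$. The points $b\in\dom v$ for which the values of \emph{(P$_b$)} and \emph{(D$_b$)} are finite and differ by at least $M$ form a dense subset of $Y$.
\end{corollary}

Proof. By Fubini's theorem, $z\in Y$ is dual feasible if and only if $z\geq0$, $\int_{0}^{1}z(s)\,ds\leq\alpha$ and $\int_{0}^{t}z(s)\,ds\leq t$ for all $t\in[0,1]$. In particular, $0$ is dual feasible, and every dual feasible $z$ has integral at most $1$. So, for $b$ as in Proposition \ref{prop}, the value of (D$_b$) lies in $[0,\lambda]$, and the gap is at least $(\alpha-1)\lambda$. It remains to take $\lambda$ large and to note that $\dom v\supset L^{\infty}[0,1]$ is dense in $Y$. \hfill$\square$

\section{Comments on the examples and proofs from \cite{Z}}

1) The proof of Example \ref{exb} also gives all the assertions of \cite[Examp.\ 5]{Z} for the data used there. These are a Hilbert space $X=Y$ with orthonormal basis $(e_{k})_{k\geq1}$, numbers $\eta_{k},\mu_{k}\in{}]0,1[$ with $\eta_{k}^{2}+\mu_{k}^{2}=1$ and $(\eta_{k})\in\ell_{2}$, the orthonormal vectors $z_{k}:=\eta_{k}e_{2k-1}-\mu_{k}e_{2k}$, the orthogonal projection $A$ onto the closed span of the $e_{2k-1}$, and
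\[
\textstyle P:=\big\{\sum_{k}\lambda_{k}z_{k}\mid(\lambda_{k})\in(\ell_{2})_{+}\big\},\qquad Q:=\{0\},\qquad c^{\ast}:=\sum_{k}\eta_{k}e_{2k}.
\]
For $x=\sum_{k}\lambda_{k}z_{k}\in P$ and $\gamma_{k}:=\eta_{k}\lambda_{k}$ one has $Ax=\sum_{k}\gamma_{k}e_{2k-1}$ and $\langle x,c^{\ast}\rangle=-\sum_{k}\mu_{k}\gamma_{k}$. Hence $A$ is injective on $P$, feasible solutions are unique, and $v$ is the proper sublinear function given by
\[
\textstyle v\big(\sum_{k}\gamma_{k}e_{2k-1}\big)=-\sum_{k}\mu_{k}\gamma_{k}\ \text{ if }(\gamma_{k}/\eta_{k})\in(\ell_{2})_{+},\qquad v=\infty\ \text{ elsewhere}.
\]
The vectors $w_{n}:=n^{-2/3}\sum_{k\leq n}\eta_{k}^{-1}z_{k}\in P$ have $\Vert Aw_{n}\Vert=n^{-1/6}$ and $\langle w_{n},c^{\ast}\rangle=-n^{-2/3}\sum_{k\leq n}\mu_{k}$. As $\mu_{k}\to1$, condition (\ref{w}) holds and Lemma \ref{lem} applies.

\smallskip 2) For completeness we recall, with the argument given there, the problem of \cite[Examp.\ 4]{Z}. For $b\in\mathbb{R}^{3}$ one minimizes $x_{2}$ over $x\in\mathbb{R}\times\mathbb{R}_{+}$ subject to
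\[
x_{1}\geq b_{1},\qquad b_{3}\leq0,\qquad(x_{2}-b_{2})^{2}\leq-2b_{3}(x_{1}-b_{1}).
\]
If $b_{3}<0$, then $(x_{1},0)$ is feasible for large $x_{1}$, and $v(b)=0$. If $b_{3}=0\leq b_{2}$, then $F(b)=[b_{1},\infty[{}\times\{b_{2}\}$, and $v(b)=b_{2}$. Otherwise $F(b)=\emptyset$. So $v$ is not l.s.c.\ where $b_{3}=0<b_{2}$.

\smallskip 3) The step $t\to1$ in the proof of Proposition \ref{prop} is not new: it is what produces Kretschmer's gap. It is used in \cite[Prop.\ 8, Cor.\ 10]{Z}, following \cite[p.\ 270]{GOZ}, to prove discontinuity at the particular points $\chi_{[0,\delta]}$ by adding $\chi_{[\tau,1]}$. As reported in \cite{Z}, on which we rely for the contents of \cite{GOZ} and \cite{K}, the authors of \cite{GOZ} assert that perturbations of this kind give discontinuity throughout the positive cone. Z\u{a}linescu asks what these perturbations are, and proves (c) by a different construction, supported away from the endpoint. Proposition \ref{prop} supplies such perturbations at every point of $\dom v$.

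\smallskip 4) What we add to the endpoint argument is to \emph{replace} $y$ by $\lambda$ instead of adding something to $y$, and to choose the height $\lambda$ before the interval. Replacement matters. For $y(t):=-(1-t)^{-1/4}$ and fixed $\lambda$, the function $y+\lambda\chi_{[\tau,1]}$ is nonpositive when $\tau$ is close to $1$, so its value remains $0$. The additive construction of \cite{Z} controls the negative part of $y$ by working inside a set $\{t\mid y(t)\geq-k\}$, and this leads to the measurable partition and the series in \cite[Lem.\ 6(ii),(iii)]{Z}. After replacement no lower bound for $y$ is needed. The level set, the partition, the series and the subsequent cost estimate all disappear, and the single inequality $r\geq\lambda$ takes their place.

\end{document}
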